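# On Group Memorization in Diffusion Models with Learned Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a diffusion model do with spare capacity when it has far too few components to copy its training set? We answer this for the Gaussian mixture denoisers of Buchanan, Pai, Ma and De Bortoli when the covariances are learned. With $N$ samples in dimension $d$ and $M\sim\beta N/d$ components, we compute the limiting minimal training loss and describe every near-minimizer. Almost every component becomes the empirical Gaussian of its own group of training points.

Above a critical signal-to-noise ratio, equal to $1$ for training at one noise level and $2$ for likelihood training, the groups have a preferred size, which approaches $d/2$ at low noise. A model too small to cover the data with such groups does not enlarge them. It overfits an explicit fraction of the data and denoises the rest no better than the true denoiser. For $\beta\ge2$, the data are split evenly under every compactly supported loss weighting. A loss threshold identifies the grouped points, and when the groups are smaller than $d$, generated samples lie near their spans. Yet the nearest-neighbor test reports no memorization, and the test loss can be optimal.

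## 1 Introduction

Diffusion models sometimes reproduce their training data (Carlini et al., 2023). To isolate the role of model size, Buchanan et al. (2025) proposed a laboratory in which the data come from a Gaussian mixture and the denoiser is that of another mixture with $M$ components. For components with one shared scalar variance, they observe a transition to copying near $M=0.8N$. They explain it by comparing the true denoiser with one that stores $M$ training points.

Their model class is defined with arbitrary covariances, and this allows a third strategy. A component can take a group of $m<d$ training points and collapse onto their span. It stores none of them individually, but it removes the noise from each of them in about $d-m$ directions. The total saving $m(d-m)$ is largest at $m=d/2$. This count suggests that the training loss has a preferred group size, and that overfitting begins at $M\asymp N/d$. It ignores soft assignments, finite noise, and the freedom to choose the groups after seeing the data.

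**Our contributions.** We solve the training problem at this scale, over all means and covariances.

- We find the limiting optimal loss for every $\beta$, both at one noise level and under the likelihood weighting. For $\beta\ge2$ we find it for every compactly supported weighting (Theorem 2).
- We show that every near-minimizer forms disjoint groups of an explicit size, and we locate its samples (Theorem 3).
- We determine the fraction of training points exposed to loss-based membership inference (Theorem 4).
- We show that this behavior is compatible with optimal test loss (Proposition 5).

Proofs are given in Appendices A–D.

## 2 The Laboratory with Learned Covariances

**Diffusion models.** Dividing the noising process $\alpha_tX_0+\sigma_tZ$ by $\alpha_t$ gives the observation $y=x+\psi^{-1/2}g$. Here $g\sim\mathcal N(0,I)$, and $\psi=\alpha_t^2/\sigma_t^2$ is the signal-to-noise ratio (SNR). We index noise levels by $\psi$.

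**Data and model assumptions.** The data $x_1,\dots,x_N\in\mathbb R^d$ are i.i.d. from
$$\pi_\star=\frac1K\sum_{k=1}^K\mathcal N(\mu_\star^k,I),\qquad K\le\sqrt d,\qquad \max_k\|\mu_\star^k\|^2=O(d).$$
The means need not be separated. A cluster variance $\sigma_\star^2$ is handled by rescaling, which replaces $\psi$ by $\psi\sigma_\star^2$.

The model is $\pi_\theta=\frac1M\sum_j\mathcal N(\mu_j,\Sigma_j)$, with arbitrary $\mu_j$ and $\Sigma_j\succeq0$. Let $q_j$ be the density of $\mathcal N(\mu_j,\Sigma_j+I/\psi)$. The denoiser of the model is
$$D_\theta(y)=y-\sum_{j=1}^Mp_j(y)P_j(y-\mu_j),\qquad P_j=(I+\psi\Sigma_j)^{-1},\qquad p_j=\frac{q_j}{\sum_kq_k}.$$
With this denoiser, the exact reverse process outputs $\pi_\theta$.

**Training losses.** For a measure $\nu$ on SNRs, put
$$\ell_\psi(x)=\frac\psi d\,\mathbb E_g\|D_\theta(y)-x\|^2,\qquad \ell(x)=\int\ell_\psi(x)\,d\nu(\psi),\qquad \mathcal L(\theta)=\frac1N\sum_{i=1}^N\ell(x_i).$$
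This is the objective of Buchanan et al. divided by $d$, with their time weighting absorbed into $\nu$. We consider three cases.

- **(S)** A single noise level: $\nu=\delta_{\psi_0}$.
- **(L)** The likelihood weighting: $d\nu=d\psi/\psi$ on $(0,\psi_0]$.
- **(W)** Any probability measure with compact support in $(0,\psi_0]$. This includes every weighting of a finite time grid with positive, finite SNRs, such as the one in their experiments.

In case (L), the mismatched estimation formula (Verdú, 2010; see Kong et al., 2023, for this pointwise form) states that
$$\ell(x)=\frac2d\,\mathrm{KL}\big(\mathcal N(x,I/\psi_0)\,\big\|\,\pi_\theta*\mathcal N(0,I/\psi_0)\big).\tag{1}$$

**Memorization.** Following Yoon et al. (2023) and Buchanan et al., call a generated sample $\hat x$ a *copy* if $\|\hat x-x^{(1)}\|^2\le\frac19\|\hat x-x^{(2)}\|^2$, where $x^{(1)},x^{(2)}$ are its two nearest training points. The *memorization ratio* is the probability that $\hat x\sim\pi_\theta$ is a copy.

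**Scaling the number of components.** Throughout, $\nu$ is fixed and
$$d\to\infty,\qquad N/d\to\infty,\qquad \log N=o(d),\qquad Md/N\to\beta\in(0,\infty).$$
A *near-minimizer* is any data-dependent $\theta$ with $\mathcal L(\theta)-\inf\mathcal L\to0$ in probability. Since $M/N\to0$, we are far below the crossover point of Buchanan et al. Our question is the following.

> *When covariances are learned, how does a minimizer of the training loss divide the training set among its components, and what does it reveal about that set?*

## 3 Optimal Training Losses

Let $a_\psi=\psi/(1+\psi)$. This is the Bayes risk for one unit-variance Gaussian. No denoiser has smaller expected test loss on $\pi_\star$, because revealing the cluster label can only help.

For $\gamma\ge0$, let $e_\psi(\gamma)$ be the solution $e\in[0,a_\psi)$ of
$$\gamma\,(a_\psi-e)=a_\psi\,e(1-e).\tag{2}$$
By the Marchenko–Pastur theorem, this is the limiting training loss of one Gaussian fitted to $\gamma d$ samples. Define
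$$\bar a=\int a_\psi\,d\nu,\qquad \bar e(\gamma)=\int e_\psi(\gamma)\,d\nu,\qquad G(\gamma)=\gamma\big(\bar a-\bar e(\gamma)\big).$$
Thus $d\,G(\gamma)$ is the total loss that a component saves on a group of $\gamma d$ points. By (2), $0\le G\le\bar a/4$.

**Proposition 1 (Preferred group size).** *Let $\psi_c=1$ in case (S) and $\psi_c=2$ in case (L).*

*(a) If $\psi_0\le\psi_c$, then $G$ is strictly concave and increasing. We set $\gamma_\star=\infty$.*

*(b) If $\psi_0>\psi_c$, there is a finite $\gamma_\star$ such that $G$ is strictly concave and increasing on $[0,\gamma_\star]$, and strictly decreasing afterwards. In case (S),*
$$\gamma_\star=\frac{\psi_0}{2(\psi_0-1)},\qquad e_{\psi_0}(\gamma_\star)=\frac12 .$$
*In both cases $\gamma_\star\to1/2$ as $\psi_0\to\infty$.*

Put $\gamma_\beta=\min(1/\beta,\gamma_\star)$ in cases (S) and (L), and $\gamma_\beta=1/\beta$ in case (W).

**Theorem 2 (Optimal loss).** *Assume (S), (L), or (W) with $\beta\ge2(1-1/\psi_0)$. Then, in probability,*
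$$\inf_\theta\mathcal L(\theta)\longrightarrow\Phi:=\bar a-\beta\,G(\gamma_\beta).$$
*In case (S), with $a=a_{\psi_0}$ and $\beta_c=2(1-1/\psi_0)$,*
$$\Phi=\begin{cases}a\,(1-\beta/4),&\beta\le\beta_c,\\[4pt] \dfrac{2a}{1+\beta a+\sqrt{(1+\beta a)^2-4\beta a^2}},&\beta\ge\beta_c.\end{cases}$$

**Where is the transition?** Suppose $\psi_0>\psi_c$. For $\beta<1/\gamma_\star$ the optimal loss is linear in $\beta$. Each new component takes $\gamma_\star d$ new points, and the existing groups keep their size. At $\beta=1/\gamma_\star$ the training set is exhausted, and beyond it the groups shrink.

When $\psi_0\le\psi_c$, there is no linear phase. For $\beta\ge2$, the even split is optimal at all noise levels simultaneously. Case (S) with large $\psi_0$ shows that the constant $2$ cannot be lowered.

## 4 What Trained Models Memorize

This section keeps the assumptions of Theorem 2. For $B\subset[N]$, let $\bar x_B$ and $S_B$ be the empirical mean and covariance of $(x_i)_{i\in B}$, normalized by $|B|$.

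**Theorem 3 (Groups).** *Let $\theta$ be any near-minimizer. With probability tending to one, there are a set $J\subset[M]$ of size $(1-o(1))M$ and disjoint sets $(B_j)_{j\in J}$ with the following properties, uniformly in $j\in J$.*

*(a) $|B_j|=(\gamma_\beta+o(1))d$, and*
$$\|(I+\Sigma_j)^{-1}-(I+S_{B_j})^{-1}\|_F^2+\|(I+\Sigma_j)^{-1}(\mu_j-\bar x_{B_j})\|^2=o(d).$$

*(b) If $\gamma_\beta<1$, the points of $B_j$ lie in a subspace $U_j$ of dimension at most $(\gamma_\beta+o(1))d$ such that*
$$\mathbb E_{\hat x\sim\mathcal N(\mu_j,\Sigma_j)}\operatorname{dist}(\hat x,U_j)^2=o(d).$$
*In contrast, a fresh $x\sim\pi_\star$ has $\min_{j\in J}\operatorname{dist}(x,U_j)^2\ge(1-\gamma_\beta-o_P(1))d$.*

*(c) The memorization ratio is $o(1)$.*

So when $\gamma_\beta<1$, a typical output is close to a linear combination of one group, apart from $o(d)$ exceptional directions. The nearest-neighbor test does not detect the groups, but the per-sample loss does.

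**Theorem 4 (Exposure).** *Let $\theta$ be any near-minimizer. Set $v_i=\bar e(\gamma_\beta)$ for $i\in\bigcup_{j\in J}B_j$, and $v_i=\bar a$ otherwise. Then*
$$\frac1N\sum_{i=1}^N|\ell(x_i)-v_i|\to0\quad\text{in probability},$$
*while a fresh sample has $\ell(x)\ge\bar a-o_P(1)$. Hence thresholding $\ell$ at any fixed level in $(\bar e(\gamma_\beta),\bar a)$ gives a membership test whose false positive rate tends to $0$ and whose true positive rate tends to $\beta\gamma_\beta$.*

In the linear phase, a smaller model exposes fewer points, but each exposed point has the same loss gap. The table evaluates the formulas for (S) at $\psi_0=6.704$, the SNR displayed by Buchanan et al., where $a=0.870$.

| $\beta$ | Optimal loss | Group size$/d$ | Exposed fraction | Loss of an exposed point |
|---|---|---|---|---|
| 0.5 | 0.761 | 0.588 | 0.294 | 0.500 |
| 1 | 0.653 | 0.588 | 0.588 | 0.500 |
| $\beta_c=1.702$ | 0.500 | 0.588 | 1 | 0.500 |
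| 4 | 0.238 | 0.250 | 1 | 0.238 |

Group memorization need not raise the test loss, and it need not allow individual points to be extracted.

**Proposition 5.** *There is a near-minimizer $\theta^\circ$ whose expected test loss is $\bar a+o(1)$. Moreover, every vector $v$ computed from $\theta^\circ$ and $\pi_\star$ satisfies $\min_i\|v-x_i\|^2\ge(1-o_P(1))d$.*

The last bound is the error obtained by guessing a cluster center.

## 5 Related Works

The model class and the question of model size come from Buchanan et al. (2025). They estimate the losses of two specified denoisers and study trained models experimentally. We characterize the optimum over their general class. Their experiments use restricted covariances, so our results do not conflict with them.

Wang et al. (2024) showed that a denoising loss can act as a clustering objective. They treat a well-specified mixture of low-rank Gaussians on orthogonal subspaces. Here the data are full rank, and the subspaces are created by overfitting.

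A single affine denoiser is well understood (Merger and Goldt, 2025; Ghane et al., 2026), as is a single fitted Gaussian (Maillard and Goldt, 2026). In particular, Merger and Goldt trace overfitting to the null space of the empirical covariance. The function $e_\psi$ is therefore not new. Our contribution is the allocation of data among many components.

Latourelle-Vigeant et al. (2026) prove that kernel denoisers can overfit without copying. There, interpolation degrades the test loss, in contrast with Proposition 5. Our construction uses the observation of Theis et al. (2016) that one good mixture component can protect the test score whatever the others generate.

The tendency of mixture likelihoods to favor nearly degenerate components is classical (Day, 1969). By (1), case (L) determines their size at the global optimum of a smoothed likelihood. Loss thresholding as a membership test is due to Yeom et al. (2018). Identity (5) below is a form of the risk formula for multiple shrinkage estimators (George, 1986).

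## 6 Conclusion

With learned covariances, the laboratory has a transition at $M\asymp N/d$, a factor of $d$ below the copying transition observed for a shared scalar variance. Minimizers memorize groups of training points, whose size maximizes an explicit function of one variable subject to the available data.

Three questions remain open. For a general weighting (W) with $\beta<2(1-1/\psi_0)$, different noise levels prefer different group sizes, and we have not determined the optimum. Our results concern global optimization and do not show that gradient descent reaches it. Finally, anisotropic data would change $G$ and might produce several preferred sizes.

## Organization of the Appendix

Appendix A treats one component and proves Proposition 1. Appendix B gives concentration bounds, including one that holds over all subsets of the data. Appendix C bounds the loss of a mixture from below and above. Appendix D proves the remaining results.

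We write $\eta=\sqrt{\log(2N)/d}=o(1)$, and take $d$ large enough that $\eta<1$ and $M\le N$.

## A Basic Calculations

For a one-component model $(\mu,\Sigma)$ with $P=(I+\psi\Sigma)^{-1}$, the loss at $x$ is
$$h_\psi(x)=\frac1d\mathbb E\|(I-P)g-\sqrt\psi P(x-\mu)\|^2=\frac{\psi\|P(x-\mu)\|^2+\|I-P\|_F^2}{d}.$$
For nonempty $B$, let $P_B=(I+\psi S_B)^{-1}$, and let $h^B_\psi$ be the loss of $(\bar x_B,S_B)$. Define
$$\xi_\psi=\frac1d\Big(\psi\|P(\mu-\bar x_B)\|^2+\|(P-P_B)P_B^{-1/2}\|_F^2\Big).$$

**Lemma A.1.** *For every $T\subset B$,*
$$\frac1{|B|}\sum_{i\in B}h_\psi(x_i)=1-\frac{\operatorname{tr}P_B}d+\xi_\psi,\tag{3}$$
$$\sum_{i\in T}h_\psi(x_i)\ge\sum_{i\in T}h_\psi^B(x_i)-2|B|\sqrt{\xi_\psi}.\tag{4}$$

*Proof.* The left side of (3), multiplied by $d$, equals
$$\psi\|P(\mu-\bar x_B)\|^2+\operatorname{tr}(PP_B^{-1}P)-2\operatorname{tr}P+d.$$
Completing the square gives (3). The residual vectors defining $h_\psi^B$ and $h_\psi$ differ by
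$$(P-P_B)\big(g+\sqrt\psi(x_i-\bar x_B)\big)+\sqrt\psi P(\bar x_B-\mu).$$
Its mean square over $g$ and $i\in B$ is $d\,\xi_\psi$. Since $\sum_Bh^B_\psi\le|B|$ by (3), Cauchy–Schwarz gives (4). ∎

**Proof of Proposition 1.** Write $a=a_{\psi_0}$ and $e=e_{\psi_0}(\gamma)$. By (2),
$$\gamma=\frac{ae(1-e)}{a-e},\qquad \frac{d\gamma}{de}=a\Big(1+\frac{a(1-a)}{(a-e)^2}\Big).$$
So $e$ increases from $0$ to $a$ as $\gamma$ increases from $0$ to $\infty$.

*Case (S).* Here $G=ae(1-e)$, so
$$G'(\gamma)=\frac{1-2e}{1+a(1-a)/(a-e)^2}.$$
This is positive and strictly decreasing while $e<1/2$, and negative when $e>1/2$. The value $e=1/2$ is reached exactly when $a>1/2$, that is, when $\psi_0>1$. It is reached at $\gamma=a/(4a-2)=\psi_0/(2\psi_0-2)$.

*Case (L).* Put $s=e/\gamma$. Equation (2) is equivalent to
$$\psi_0=\frac{e}{(1-e)(1-s)},$$
and the same relation holds at every SNR. At fixed $\gamma$ it gives $d\psi/\psi=\big(\frac1e+\frac1{1-e}+\frac1{\gamma-e}\big)de$. Integrating recovers the standard log-determinant formula
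$$\bar e(\gamma)=-\log(1-e)-\gamma\log(1-s)-e.$$
Differentiating at fixed $\psi_0$ gives
$$\gamma\frac{ds}{d\gamma}=-\frac{s(1-s)}{1-es},\qquad \bar e'(\gamma)=-s-\log(1-s).$$
Therefore
$$G''=-2\bar e'-\gamma\bar e''=s^2\Big(\frac1{1-es}-\int_0^1\frac{2u\,du}{1-su}\Big).$$
It follows that $G''$ has the sign of $e-\omega(s)$, where
$$\omega(s)=\int_0^1\frac{u^2\,du}{1-su}\Big/\int_0^1\frac{u\,du}{1-su}.$$
We have $\omega(0)=2/3$. Also $\omega'>0$, because $\omega'$ is the covariance of the increasing functions $u$ and $u/(1-su)$ under the density proportional to $u/(1-su)$.

As $\gamma$ increases, $s$ decreases from $1$ to $0$. So $e-\omega(s)$ increases strictly from a negative value to $a-2/3$.

If $\psi_0\le2$, then $a\le2/3$ and $G$ is strictly concave. Being nonnegative, it is increasing. If $\psi_0>2$, then $G$ is strictly concave and then strictly convex. Being bounded, it is strictly decreasing on the convex part. Since $G(0)=0$ and $G>0$ elsewhere, $G'$ has exactly one zero, which lies in the concave part.

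Finally, $(1-e)(1-s)\le1/\psi$ at SNR $\psi$, so $|e_\psi(\gamma)-\min(\gamma,1)|\le\psi^{-1/2}$. By (2), $G(\gamma)/\bar a\to\gamma(1-\gamma)_+$ uniformly as $\psi_0\to\infty$. Hence $\gamma_\star\to1/2$. ∎

## B Concentration Bounds

We use Gaussian concentration in its standard form. A $1$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $1$, and each tail of $f-\mathbb Ef$ beyond $t$ has probability at most $e^{-t^2/2}$.

**Lemma B.1.** *Consider at most $N$ matrices $Q_j$ with $\|Q_j\|_{\rm op}\le1$, and vectors $v_j$. For $g\sim\mathcal N(0,I)$, there is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le C\eta d$, where $C$ is absolute, such that for all $j$,*
$$\|Q_jg+v_j\|^2\ge(1-\eta)\big(\|Q_j\|_F^2+\|v_j\|^2\big)-\Delta.$$

*Proof.* The function $f_j=\|Q_jg+v_j\|$ is $1$-Lipschitz, so $s_j=(\mathbb Ef_j^2)^{1/2}\le\mathbb Ef_j+1$. For $Y=\max_j(s_j-f_j)_+$ we get $\mathbb P(Y>1+t)\le Ne^{-t^2/2}$. Hence $\mathbb EY^2\le C\log(2N)$. Now
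$$f_j^2\ge s_j^2-2s_jY\ge(1-\eta)s_j^2-Y^2/\eta.$$
Take $\Delta=Y^2/\eta$. ∎

We also use the theorem of Marchenko and Pastur (1967). If $W$ is a $d\times m$ standard Gaussian matrix and $m/d\to\gamma\in(0,\infty)$, the spectral distribution of $WW^\top/m$ converges weakly in probability to a law $\mathrm{MP}_\gamma$. This law has mean $1$, variance $1/\gamma$, and support in $[0,(1+\gamma^{-1/2})^2]$. Its Stieltjes equation is equivalent to
$$\int\frac{\psi\lambda}{1+\psi\lambda}\,d\mathrm{MP}_\gamma(\lambda)=e_\psi(\gamma).$$

The next lemma shows that choosing a group after seeing the data gains nothing to leading order.

**Lemma B.2.** *Fix a nondegenerate compact interval $\mathcal I\subset(0,\infty)$ and $\Gamma<\infty$. With probability tending to one, the following hold uniformly in $\psi\in\mathcal I$ and in the sets involved.*

*(a) For every nonempty $B\subset[N]$, $\;1-\operatorname{tr}P_B/d=e_\psi(|B|/d)+o(1)$.*

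*(b) For all $T\subset B$ with $1\le|B|\le\Gamma d$, $\;\sum_{i\in T}h^B_\psi(x_i)=|T|\,e_\psi(|B|/d)+o(d)$.*

*(c) Along any sets with $|B|/d\to\gamma\in(0,\infty)$, the spectral distribution of $S_B$ converges weakly to $\mathrm{MP}_\gamma$.*

*Proof.* Let $m=|B|$. For a $d\times m$ matrix $Z$, put
$$R=(I_m+Z^\top Z)^{-1},\qquad F(Z)=\operatorname{tr}(I_m-R),\qquad F_T(Z)=\operatorname{tr}\big(\Pi_T(R-R^2)\big),$$
where $\Pi_T$ is the coordinate projection onto $T$. If $\tilde Z$ has columns $\sqrt{\psi/m}\,(x_i-\bar x_B)$, then
$$F(\tilde Z)=d-\operatorname{tr}P_B,\qquad \sum_{i\in T}h^B_\psi(x_i)=\frac md F_T(\tilde Z)+\frac{|T|}d\|I-P_B\|_F^2.$$

**Removing the means.** Let the columns of $W$ be the standard Gaussian deviations of these points from their cluster centers, and let $Z=\sqrt{\psi/m}\,W$. Then $\tilde Z-Z$ has rank at most $K+1$. The corresponding matrices $R$ differ by a matrix of rank at most $2K+2$ and norm at most $1$. Replacing $\tilde Z$ by $Z$ therefore changes $F$ and $F_T$ by $O(K)=o(d)$.

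Both $F/d$ and $F_T/d$ are Lipschitz in $\log\psi$ with an absolute constant, since $Z^\top Z$ has rank at most $d$. By a finite net, it suffices to treat a fixed $\psi$.

**Part (a).** The gradient of $F$ is $2ZR^2$. It has rank at most $d$ and operator norm at most $1$. So $F$ is $\sqrt{d\psi/m}$-Lipschitz in $W$, and
$$\mathbb P(|F-\mathbb EF|>\varepsilon d)\le2e^{-\varepsilon^2dm/(2\psi)}.$$
There are at most $N^m$ sets of size $m$. Since $\log N=o(d)$, the union bound over all $m\ge1$ tends to zero.

It remains to show that $\mathbb EF/d-e_\psi(m/d)\to0$ uniformly in $m$. Pass to a subsequence on which $m/d\to\gamma\in[0,\infty]$.

- For $0<\gamma<\infty$, apply the Marchenko–Pastur theorem.
- For $\gamma=0$, both terms lie in $[0,m/d]$.
- For $\gamma=\infty$, both tend to $a_\psi$, because $\mathbb E\|WW^\top/m-I\|_F^2=d(d+1)/m=o(d)$.

**Part (b).** Since $\|ZR\|_{\rm op}\le1/2$, the map $Z\mapsto R$ is $1$-Lipschitz in Frobenius norm. Thus $F_T$ is $3\sqrt\psi$-Lipschitz in $W$, and
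$$\mathbb P(|F_T-\mathbb EF_T|>\varepsilon d)\le2e^{-\varepsilon^2d^2/(18\psi)}.$$
There are only $e^{O(d\log N)}=e^{o(d^2)}$ pairs $(T,B)$. Exchangeability of the columns gives $\mathbb EF_T=(|T|/m)\,\mathbb EF_B$. Hence $\sum_Th^B_\psi=(|T|/m)\sum_Bh^B_\psi+o(d)$, and we conclude by (3) and part (a).

**Part (c).** By (a), any vague limit of the spectral distributions has the same Stieltjes transform as $\mathrm{MP}_\gamma$ on an interval. It therefore equals $\mathrm{MP}_\gamma$. ∎

## C Mixture Denoisers in High Dimension

Let $h_{j,\psi}$ be the loss of component $j$ used alone, and let $h_j=\int h_{j,\psi}\,d\nu$. The first lemma shows that mixing cannot do much better than the best component.

**Lemma C.1.** *In cases (S) and (L), there is an absolute constant $C$ such that for every $\theta$ and $x$,*
$$\ell(x)\ge(1-\eta)\min_jh_j(x)-C\eta.$$

*Proof.* Take $\psi=\psi_0$ and $z_j=\sqrt\psi(x-\mu_j)$.

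*Case (S).* Put $r_j=P_j(z_j+g)$ and $\bar r=\sum_jp_jr_j$. Then $\sqrt\psi(D_\theta(y)-x)=g-\bar r$, and $\nabla_gp_j=p_j(\bar r-r_j)$. So
$$\operatorname{div}_g\bar r=\sum_jp_j\operatorname{tr}P_j-\mathcal V,\qquad \mathcal V=\sum_jp_j\|r_j\|^2-\|\bar r\|^2\ge0.$$
All these functions grow at most polynomially in $g$. Gaussian integration by parts gives
$$d\,\ell(x)=d-2\mathbb E\operatorname{div}_g\bar r+\mathbb E\|\bar r\|^2=\mathbb E\Big[\sum_jp_j\big(\|r_j\|^2-2\operatorname{tr}P_j+d\big)+\mathcal V\Big].\tag{5}$$
By Lemma B.1 and $\operatorname{tr}P_j\le d$, simultaneously for all $j$,
$$\|r_j\|^2-2\operatorname{tr}P_j+d\ge(1-\eta)\,d\,h_j(x)-\eta d-\Delta.$$
Substituting into (5) proves the claim.

*Case (L).* Formula (1) for one component reads
$$d\,h_j(x)=z_j^\top P_jz_j+\operatorname{tr}P_j-\log\det P_j-d.$$
The mixture density is at most $\max_jq_j$, so (1) also gives
$$d\,\ell(x)\ge\mathbb E\min_j\big(\|P_j^{1/2}(z_j+g)\|^2-\log\det P_j-d\big).$$
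By Lemma B.1 and $-\log\det P_j\ge0$, each term in the minimum is again at least $(1-\eta)\,d\,h_j(x)-\eta d-\Delta$. ∎

**The grouped model.** Fix $\gamma\in(0,1/\beta]$ and let $m=\min(\lfloor\gamma d\rfloor,\lfloor N/M\rfloor)$, so that $m/d\to\gamma$. Choose $M-1$ disjoint sets of $m$ indices, without looking at the data. Let $V$ be the span of the true means.

In the model $\theta^\circ$, every component is the product of $\mathcal N(0,dI)$ on $V$ and a centered Gaussian on $V^\perp$. On $V^\perp$, component $0$ has covariance $I$. For $1\le j<M$, component $j$ has covariance $S_j=X_jX_j^\top/m$, where the columns of $X_j$ are the points of group $j$ projected onto $V^\perp$.

**Lemma C.2.** *In each of the cases (S), (L) and (W), the model $\theta^\circ$ satisfies $\mathbb E\,\ell(x)\le\bar e(\gamma)+o(1)$ if $x$ is a grouped training point. It satisfies $\mathbb E\,\ell(x)\le\bar a+o(1)$ if $x$ is an ungrouped training point or a fresh sample.*

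*Proof.* The weights $p_j$ do not depend on the coordinates in $V$, so the loss splits between $V$ and $V^\perp$. By the one-component formulas, the expected contribution of $V$ is $O(K\log d/d)=o(1)$. Since $\dim V^\perp\sim d$, we may assume that $V=\{0\}$ and that the data are standard Gaussian.

Let $o$ be the index of the group containing $x$, with $o=0$ if there is none. If $o=0$, then $\mathbb Eh_{o,\psi}(x)=a_\psi$. Otherwise, averaging over the group gives
$$\mathbb Eh_{o,\psi}(x)=1-\mathbb E\operatorname{tr}P_o/d\to e_\psi(\gamma).$$
This expectation is at most $a_\psi$ by Jensen's inequality, so the limit can be integrated against $\nu$. In case (L), formula (1) gives $\ell(x)\le h_o(x)+2(\log M)/d$, which completes that case.

For (S) and (W), fix $\psi$. We show that $p_o(y)\to1$ in probability.

**Other groups.** For $j\ge1$, let $\rho_1,\dots,\rho_d$ be the eigenvalues of $(I+\psi S_j)/(1+\psi)$. Then
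$$b_j:=\int\sqrt{q_jq_0}=\prod_k\Big(\frac{2\sqrt{\rho_k}}{1+\rho_k}\Big)^{1/2}.$$
Each factor is at most $1$. Lemma B.2(c) applies to $S_j$, since centering is a rank-one change. As $\mathrm{MP}_\gamma$ is not a point mass, there is $c>0$ such that $\max_{j\ge1}b_j\le e^{-2cd}$ with probability tending to one.

If $j\ne o$, then $y\sim q_0$ conditionally on $X_j$. Markov's inequality for $\sqrt{q_j/q_0}$ gives
$$\mathbb P\big(b_j\le e^{-2cd},\ q_j(y)>e^{-2cd}q_0(y)\big)\le e^{-cd}.$$
Since $M=e^{o(d)}$, it follows that $\sum_{j\notin\{0,o\}}q_j(y)/q_0(y)\to0$ in probability. This proves the claim when $o=0$.

**The group containing $x$.** Let $o\ge1$ and $H=S_o+I/\psi$. With the eigenvalues $\rho_k$ taken for $j=o$,
$$2\log\frac{q_o(y)}{q_0(y)}=\sum_k(\rho_k-1-\log\rho_k)-a_\psi(\operatorname{tr}S_o-d)+a_\psi\|y\|^2-y^\top H^{-1}y.$$
The sum is at least $c'd$ with probability tending to one, for some $c'>0$. Also $\operatorname{tr}S_o$ and $a_\psi\|y\|^2$ are both $d+o_P(d)$.

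For the last term, use the invariance of $X_o$ under right multiplication by an orthogonal matrix. The pair $(S_o,x)$ has the law of $(S_o,X_o\zeta/\|\zeta\|)$, with $\zeta\sim\mathcal N(0,I_m)$ independent of $X_o$. In this representation $x=(1+o_P(1))u$, where $u=X_o\zeta/\sqrt m$ is $\mathcal N(0,S_o)$ given $X_o$.

Now $H^{-1/2}(u+\psi^{-1/2}g)$ is standard Gaussian, and $\mathbb E\|H^{-1/2}u\|^2\le d$. Hence $y^\top H^{-1}y=d+o_P(d)$. Thus $q_o(y)/q_0(y)\to\infty$ in probability, which proves the claim.

**The loss.** With $r_j,\bar r$ as in Lemma C.1, convexity gives
$$\|g-\bar r\|^2\le\|g-r_o\|^2+(1-p_o)\big(\|g\|+\sqrt\psi\|x\|\big)^2.$$
The last term has expectation $o(d)$ by Cauchy–Schwarz. Its expectation is also at most $2(1+\psi)d$, so dominated convergence handles case (W). ∎

## D Training Loss Asymptotics and Near-Minimizers

We work on the event of Lemma B.2. In case (L), we apply that lemma on $[\varepsilon,\psi_0]$ and discard the nonnegative losses at smaller SNR. This costs at most $\int_0^\varepsilon e_\psi\,d\psi/\psi\le\varepsilon$ per point in a lower bound. We let $\varepsilon\to0$ after $d\to\infty$.

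With this convention, (3) and Lemma B.2(a) give, uniformly over all components and all nonempty $B$,
$$\frac1{|B|}\sum_{i\in B}h_j(x_i)\ge\bar e(|B|/d)+\int\xi_\psi\,d\nu-o(1).\tag{6}$$

### Proof of Theorem 2

**Lower bound.** First consider (S) and (L). Given $\theta$, assign each $x_i$ to a component minimizing $h_j(x_i)$. Call the resulting sets $B_j$, and put $\gamma_j=|B_j|/d$. Let $\Xi_j=\int\xi_\psi\,d\nu$ for component $j$ and the set $B_j$, with $\Xi_j=0$ if $B_j$ is empty. Lemma C.1 and (6) give
$$\mathcal L(\theta)\ge(1-\eta)\Big[\bar a-\frac dN\sum_jG(\gamma_j)+\frac dN\sum_j\gamma_j\Xi_j\Big]-o(1).$$
Define
$$\delta(\gamma)=G(\gamma_\beta)+G'(\gamma_\beta)(\gamma-\gamma_\beta)-G(\gamma).$$
By Proposition 1, $\delta$ decreases strictly to $0$ on $[0,\gamma_\beta]$ and increases strictly afterwards. Moreover $G'(\gamma_\beta)(1-\beta\gamma_\beta)=0$. Using $\sum_j\gamma_j=N/d$ and $Md/N\to\beta$, we obtain, uniformly in $\theta$,
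$$\mathcal L(\theta)\ge\Phi+(1-\eta)\frac dN\sum_j\big(\delta(\gamma_j)+\gamma_j\Xi_j\big)-o(1).\tag{7}$$

In case (W), the assumption on $\beta$ makes $1/\beta$ the optimal group size for problem (S) at every $\psi$ in the support of $\nu$. Its optimal value there is $e_\psi(1/\beta)$. The bound (7) is uniform in these $\psi$, and integrating it gives $\mathcal L(\theta)\ge\bar e(1/\beta)-o(1)=\Phi-o(1)$.

**Upper bound.** Take $\theta^\circ$ with $\gamma=\gamma_\beta$. The grouped fraction of the data tends to $\beta\gamma_\beta$. By Lemma C.2,
$$\mathbb E\mathcal L(\theta^\circ)\le\beta\gamma_\beta\,\bar e(\gamma_\beta)+(1-\beta\gamma_\beta)\bar a+o(1)=\Phi+o(1).$$
The lower bound and $\mathcal L\ge0$ give $\mathbb E(\Phi-\mathcal L(\theta^\circ))_+\to0$. Hence $\mathcal L(\theta^\circ)\to\Phi$ in probability.

The explicit formulas in case (S) follow from $G(\gamma_\star)=a/4$ and from solving (2) at $\gamma=1/\beta$. ∎

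### Proof of Theorem 3

In case (W), the uniform lower bound shows that $\theta$ is a near-minimizer for (S) at every $\psi$ outside a set of $\nu$-measure $o(1)$. The arguments below are uniform in such $\psi$, because Lemma B.2 is uniform and $\delta$ depends continuously on $\psi$. We may therefore choose one of these SNRs, and it suffices to treat (S) and (L).

**Part (a).** By (7), $M^{-1}\sum_j(\delta(\gamma_j)+\gamma_j\Xi_j)\to0$. Markov's inequality gives a set $J$ of size $(1-o(1))M$ on which $\gamma_j\to\gamma_\beta$ and $\Xi_j\to0$ uniformly.

Fix $j\in J$ and drop the index. Some $\psi\in[\psi_0/2,\psi_0]$ has $\xi_\psi=o(1)$. Since $P_B^{-1}\succeq I$, this implies
$$\|P-P_B\|_F^2+\|P(\mu-\bar x_B)\|^2=o(d).$$
Let $P'=(I+\Sigma)^{-1}$ and $P_B'=(I+S_B)^{-1}$. The resolvent identity gives
$$P'-P_B'=\psi^{-1}(P'P^{-1})(P-P_B)(P_B^{-1}P_B').$$
The two outer matrix factors have norm at most $\max(1,\psi)$. The same bound gives $\|P'(\mu-\bar x_B)\|^2=o(d)$, proving (a).

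**The spectrum of a component.** By (a), the Hoffman–Wielandt inequality and Lemma B.2(c), the spectral distribution of $\Sigma$ converges to $\mathrm{MP}_{\gamma_\beta}$. Fix $\Lambda>(1+\gamma_\beta^{-1/2})^2$, and let $\Pi$ be the spectral projection of $\Sigma$ onto $[0,\Lambda]$. Then
$$\dim\ker\Pi=o(d),\qquad \operatorname{tr}(\Pi\Sigma)=(1+o(1))d.\tag{8}$$

**Part (b).** Let $U=\operatorname{span}\{x_i:i\in B\}+\ker\Pi$, and let $Q$ project onto $U^\perp$. The dimension bound follows from (8). We have
$$Q=Q\Pi,\qquad QP_B'=Q,\qquad Q\bar x_B=0,\qquad \Pi\Sigma\preceq(1+\Lambda)(I-P').$$
Consequently,
$$\operatorname{tr}(Q\Sigma)\le(1+\Lambda)\operatorname{tr}\big(Q(P_B'-P')\big)\le(1+\Lambda)\sqrt d\,\|P_B'-P'\|_F=o(d),$$
$$\|Q\mu\|\le\|\Pi(\mu-\bar x_B)\|\le(1+\Lambda)\|P'(\mu-\bar x_B)\|=o(\sqrt d).$$
Thus $\mathbb E\|Q\hat x\|^2=o(d)$. For a fresh sample, condition on its cluster and apply Lemma B.1 to the projections $Q_j$. Their ranks are at least $(1-\gamma_\beta-o(1))d$.

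**Part (c).** A generated sample comes from a component in $J$ with probability $1-o(1)$. Write it as $\hat x=\mu+\Sigma^{1/2}g$. Apply Lemma B.1 to the matrix $\Lambda^{-1/2}\Pi\Sigma^{1/2}$ and the vectors $\Lambda^{-1/2}\Pi(\mu-x_i)$. With (8), this gives
$$\min_i\|\hat x-x_i\|^2\ge(1-o_P(1))d.$$

With probability tending to one, every cluster contains at least two training points. Since $\log N=o(d)$, all pairs within a cluster also have squared distance $(2+o(1))d$. On this event, a copy satisfies
$$3\|\hat x-x^{(1)}\|\le\|\hat x-x^{(2)}\|\le\|\hat x-x^{(1)}\|+\sqrt{(2+o(1))d}.$$
Hence $\|\hat x-x^{(1)}\|^2\le(1/2+o(1))d$, which has vanishing probability. ∎

### Proof of Theorem 4

**Training points.** The averages of $v_i$ and of $\ell(x_i)$ both tend to $\Phi$. It is therefore enough to prove that
$$\sum_i\big(v_i-\ell(x_i)\big)_+=o(N).\tag{9}$$
In cases (S) and (L), Lemma C.1 lets us replace $\ell(x_i)$ by $h_j(x_i)$ for $i\in B_j$. Let $T_j=\{i\in B_j:h_j(x_i)<v_i\}$.

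For $j\in J$, integrate (4) and Lemma B.2(b) against $\nu$. Since $\Xi_j\to0$, Cauchy–Schwarz controls the integral of $\sqrt{\xi_\psi}$ over any compact interval of SNRs. We obtain
$$\sum_{i\in T_j}h_j(x_i)\ge|T_j|\,\bar e(\gamma_\beta)-o(d).$$
These components contribute $o(Md)=o(N)$ to (9).

For $j\notin J$, apply (6) to the set $T_j$:
$$\sum_{i\in T_j}\big(\bar a-h_j(x_i)\big)\le d\,G(|T_j|/d)+o(|T_j|)\le\bar a\,d/4+o(|T_j|).$$
There are $o(M)$ such components, so they also contribute $o(N)$.

In case (W), the result for (S) gives $N^{-1}\sum_i(e_\psi(1/\beta)-\ell_\psi(x_i))_+\to0$ outside a set of SNRs of $\nu$-measure $o(1)$. This quantity is at most $1$, so its integral tends to zero. Since $v_i=\bar e(1/\beta)$ for all but $o(N)$ indices, (9) follows.

**Fresh points.** Fix $\psi$, and condition on the training data and on the cluster of $x$. For every real $p$, we have $\psi p^2+(1-p)^2\ge a_\psi$. Apply Lemma B.1 to the Gaussian part of $x$. For all $j$,
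$$d\,h_{j,\psi}(x)\ge(1-\eta)\psi\operatorname{tr}P_j^2+\operatorname{tr}(I-P_j)^2-\psi\Delta\ge(1-\eta)a_\psi d-\psi\Delta.$$
By Lemma C.1, $(a_\psi-\ell_\psi(x))_+\to0$ in probability. This variable is bounded by $a_\psi$, which is $\nu$-integrable. Dominated convergence gives $\ell(x)\ge\bar a-o_P(1)$.

The statement about thresholds follows, because the groups contain $(\beta\gamma_\beta+o(1))N$ points. ∎

### Proof of Proposition 5

Take $\theta^\circ$ with $\gamma=\gamma_\beta$. It is a near-minimizer by the proof of Theorem 2. Its expected test loss is at most $\bar a+o(1)$ by Lemma C.2, and no model has expected test loss below $\bar a$.

For the second claim, project $v$ and the data onto $V^\perp$, which can only decrease distances. Replacing each $X_j$ by $X_jO_j$, with independent Haar orthogonal matrices $O_j$, changes neither the law of the data nor $\theta^\circ$.

For a grouped point, $\langle v,x_i\rangle$ then becomes the inner product of $X_j^\top v$ with an independent uniform unit vector in $\mathbb R^m$. With probability tending to one, $\max_j\|X_j\|_{\rm op}=O(\sqrt d)$. Ungrouped points are standard Gaussian and independent of $v$.

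Spherical and Gaussian tail bounds therefore give $\max_i|\langle v,x_i\rangle|\le C\|v\|\sqrt{\log N}$ with probability tending to one, where $C$ depends only on $\gamma_\beta$. Hence
$$\min_i\|v-x_i\|^2\ge\min_i\|x_i\|^2-C^2\log N=(1-o_P(1))d.\qquad∎$$
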